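# Parametric Well-posedness Does Not Remove the Curse of Dimension for Deterministic Methods for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on the unit ball of $\mathbb R^n$ whose operator is $\kappa$-Lipschitz and which have, for every right-hand side, a unique solution depending $\kappa$-Lipschitz continuously on it. Neither monotonicity nor differentiability is assumed. For large $n$ and $\kappa\geqslant n^{C}$, we prove that a deterministic method based on exact evaluations of the operator needs, in the worst case, $\kappa^{cn}$ evaluations to reduce the gap function to $1/8$. Here $c,C>0$ are absolute constants. Grid search is therefore optimal among such methods, up to a constant factor in the exponent. The lower bound extends to strongly well-posed optimization problems with variational inequality constraints.

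**Key words:** Variational inequalities, Parametric well-posedness, Approximating sequences, Gap function, Bi-Lipschitz homeomorphisms, Oracle complexity

## 1. Introduction

Let $K$ be the closed Euclidean unit ball of $\mathbb R^n$ and let $A$ be an operator from $K$ to $\mathbb R^n$. For $x\in\mathbb R^n$ we consider the problem

$$(VI)(x)\qquad \text{find } u\in K \text{ such that } \langle A(u)-x,\,u-v\rangle\leqslant 0\quad\forall v\in K,$$

with solution set $T(x)$ and gap function $g(x,u)=\max_{v\in K}\langle A(u)-x,u-v\rangle$.

Lignola and Morgan [11] call such a family parametrically strongly well-posed when each problem has exactly one solution and the conditions $x_k\to x$, $g(x_k,u_k)\to0$ force $u_k\to T(x)$. Their motivation is numerical, since under this property a method only has to produce an approximating sequence. This leaves open whether well-posedness helps to produce one.

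We study this question when $A$ and $T$ are both single-valued and $\kappa$-Lipschitz, a global form of the strong regularity of Robinson [13]. One might expect such problems to be easy, because a path of solutions of length at most $\kappa|x|$ joins $T(x)$ to $T(0)$. They are indeed easy if $A$ is also strongly monotone with modulus $1/\kappa$: the projection method is then a contraction whose rate does not depend on $n$.

Exponential lower bounds are known for Brouwer fixed points (Hirsch et al. [7]; Rubinstein [15]), for min-max problems (Bernasconi et al. [2]) and for nonsmooth minimization (Kornowski et al. [10]; Ding and Yuan [3]). These results do not require unique solvability under all perturbations. Upper bounds for inversion by grid refinement appear in Rösnick-Neugebauer [14].

Our main result (Theorem 2.4) is that, for large $n$ and $\kappa\geqslant n^C$, deterministic methods need $\kappa^{\Theta(n)}$ evaluations to reach the accuracy $1/8$. This is the order of an exhaustive search which makes no use of well-posedness. In particular, no bound of the form $C(n)\kappa^{o(n)}$ is possible. The evaluations are exact, and the points may have arbitrary real coordinates.

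In Section 2 we state the result and reduce it to the construction of a resisting operator, which is bi-Lipschitz on the points examined by the method but stays away from zero there. Section 3 contains the tools and Section 4 the construction. Section 5 treats optimization problems with variational inequality constraints (OPVIC).

Apart from standard facts, the only result used without proof is the lower bound of [7]. We also borrow several classical ideas: projection onto skeleta (Federer and Fleming [5]), the spirals of Nash [12], the flexibility of immersions of open manifolds (Gromov [6]), functions defined by optimizing over paths (Alberti et al. [1]), conditional expectations (Erdős and Selfridge [4]), random projections (Johnson and Lindenstrauss [8]) and extension by shears (Klee [9]).

We make no claim about randomized methods or about a constant $\kappa$, and we do not optimize the absolute constants.

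## 2. The Cost of Parametrically Well-posed Variational Inequalities

DEFINITION 2.1. For $\kappa\geqslant2$, $\mathcal W(n,\kappa)$ is the class of $\kappa$-Lipschitz operators $A:K\to\mathbb R^n$ for which $T$ is single-valued and $\kappa$-Lipschitz on all of $\mathbb R^n$.

DEFINITION 2.2. A *deterministic method* evaluates $A$ at points of $K$ and then returns a point $u\in K$, each choice being an arbitrary function of the preceding answers. $N(n,\kappa,\varepsilon)$ is the least number of evaluations with which such a method guarantees $g(0,u)\leqslant\varepsilon$ for all $A\in\mathcal W(n,\kappa)$.

PROPOSITION 2.3. *If $A\in\mathcal W(n,\kappa)$, then*

$$|u-T(x)|\leqslant3\kappa^2\sqrt{g(x,u)}\qquad\forall x\in\mathbb R^n,\ u\in K, \tag{1}$$

*so the family is parametrically strongly well-posed. Moreover, for $0<\varepsilon<1$,*

$$N(n,\kappa,\varepsilon)\leqslant(25\kappa^3)^n\lceil\log_2(1/\varepsilon)\rceil .$$

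*Proof.* Let $u^+$ be the projection of $u-A(u)+x$ onto $K$ and put $e(u)=|u-u^+|$. Then $e(u)^2\leqslant g(x,u)$ and $u^+=T(x')$, where $x'=x+A(u^+)-A(u)+u-u^+$. Since $|x'-x|\leqslant2\kappa e(u)$, we obtain

$$|u-T(x)|\leqslant3\kappa^2e(u),\qquad g(x,u^+)\leqslant4\kappa e(u).$$

For $x=0$ the function $e$ is $2\kappa$-Lipschitz and vanishes at $T(0)$. Suppose that $T(0)$ lies in a known ball of radius $\delta$. The intersection of this ball with $K$ has a net of mesh $\delta/(12\kappa^3)$ with at most $(25\kappa^3)^n$ points. A minimizer $u$ of $e$ on the net satisfies $e(u)\leqslant\delta/(6\kappa^2)$, so it lies within $\delta/2$ of $T(0)$. After $l$ rounds, starting from $\delta=1$, we have $g(0,u^+)\leqslant2^{-l}$. □

THEOREM 2.4. *There are absolute constants $c,C,n_0>0$ such that, for $n\geqslant n_0$ and $\kappa\geqslant n^C$,*

$$N(n,\kappa,1/8)\geqslant\kappa^{cn}.$$

*The bound holds even if $A$ is known to be the restriction of a homeomorphism of $\mathbb R^n$ which is $\kappa$-Lipschitz, has a $\kappa$-Lipschitz inverse and is the identity for $|u|\geqslant1/2$.*

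From now on we fix integers $\nu\geqslant n\geqslant n_0$ and put

$$q=\lfloor n/100\rfloor,\qquad b=\lfloor q/5000\rfloor,\qquad Q=\lfloor\nu^{b/2}\rfloor .$$

A number is *moderate* if it is at most a power of $\nu$ whose exponent is independent of $n$ and $\nu$. The letter $M$ denotes moderate numbers, which may change from line to line.

PROPOSITION 2.5. *Any $Q$ successively presented points $u_i\in\mathbb R^n$ can be answered by vectors $\Omega(u_i)$, each given before the next point is known, so that:*

*(a) $|u_i-u_j|/M\leqslant|\Omega(u_i)-\Omega(u_j)|\leqslant M|u_i-u_j|$;*

*(b) $|\Omega(u_i)|\geqslant1/80$;*

*(c) $|\Omega(u_i)-u_i|\leqslant n$, and $\Omega(u_i)=u_i$ if $|u_i|\geqslant100n$.*

This is proved in Section 4.

*Proof of Theorem 2.4.* We first extend the answers to a homeomorphism. Choose a random orthogonal decomposition $\mathbb R^n=X\oplus Y$ with $\dim X=\lfloor n/2\rfloor$. Either projection shortens a given vector by a factor greater than $\nu$ with probability at most $(C'/\nu)^{(n-1)/2}$, where $C'$ is absolute. So, for some decomposition, this happens neither to a difference $u_i-u_j$ projected onto $X$ nor to a difference $\Omega(u_i)-\Omega(u_j)$ projected onto $Y$.

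By (a), the assignments

$$h_1((u_i)_X)=(\Omega(u_i)-u_i)_Y,\qquad h_2(\Omega(u_i)_Y)=(\Omega(u_i)-u_i)_X$$

are $M$-Lipschitz. Extend them to $M$-Lipschitz maps $X\to Y$ and $Y\to X$ bounded by $n$. Put $R=200n$, and let $\varphi$ be a $(1/R)$-Lipschitz cutoff equal to 1 for $|u|\leqslant R$ and to 0 for $|u|\geqslant2R$. The maps

$$u\mapsto u+\varphi(u)h_1(u_X),\qquad u\mapsto u+\varphi(u)h_2(u_Y)$$

preserve the fibres parallel to $Y$ and to $X$, respectively. On each fibre they differ from the identity by a contraction. Their composition $A_1$, taken in this order, is therefore an $M$-bi-Lipschitz homeomorphism. It is the identity for $|u|\geqslant2R$, and $A_1(u_i)=\Omega(u_i)$ by (c).

Let $\Psi$ be a fixed $M$-bi-Lipschitz radial homeomorphism which sends the radius $1/(320R)$ to $1/3$ and is the identity for $|u|\geqslant1/2$. Answer a query $u$ by $\Psi(\Omega(4Ru)/(4R))$, and treat the returned point as one more query. If there are at most $Q$ queries in all, the answers are those of

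$$A(u)=\Psi\big(A_1(4Ru)/(4R)\big).$$

Since $A$ is the identity for $|u|\geqslant1/2$, the only solution of $(VI)(x)$ is the projection of $A^{-1}(x)$ onto $K$. Thus $A\in\mathcal W(n,\nu^C)$ for an absolute $C$.

At the returned point we have $|A(u)|\geqslant1/3$ by (b). Hence $g(0,u)=\langle A(u),u\rangle+|A(u)|$ is at least $1/6$ if $|u|\leqslant1/2$, and at least $3/4$ otherwise. It remains to take $\nu=\lfloor\kappa^{1/C}\rfloor$. □

## 3. Rounding, Contraction and Random Fields

LEMMA 3.1. *There is an $n\times4b$ matrix $B$ with entries in $[-1,1]$ such that, for every $y\ne0$, fewer than $q/500$ coordinates of $By$ have modulus less than $|y|_\infty/n$.*

*Proof.* Take independent uniform entries. If $|y|_\infty=1$, each coordinate of $By$ has modulus at most $2/n$ with probability at most $2/n$. The unit sphere of $|\cdot|_\infty$ has a net of mesh $1/(4bn)$ with at most $n^{8b}$ points. So the probability of failure is at most $n^{8b}2^n(2/n)^{q/500}$, which is less than 1 for large $n$. □

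**Lattices of variable size.** Our maps will depend on a real parameter $t$, which fixes a unit of length $2^t$. For $1\leqslant i\leqslant n$, let $\chi_i$ be the trapezoidal function equal to 1 on $[\frac in-1,\frac{i-1}n]$ and supported on $[\frac{i-1}n-1,\frac in]$. Then $\sum_{l\in\mathbb Z}\chi_i(t-l)=1$. For a 1-periodic function $f$ and $s>0$, define $f^s:\mathbb R^n\to\mathbb R^n$ by

$$f^s(u)_i=\sum_l\chi_i(t-l)\,2^ls\,f\big(u_i/(2^ls)\big).$$

For every coordinate, with at most one exception, only one weight is nonzero. Such a coordinate is *settled*. Its *period* is $2^ls$ and its *walls* are the multiples of the period. Let $\Sigma^s$ be the set of points having all but at most $q$ coordinates in $2^{\lfloor t\rfloor-3}s\mathbb Z$.

Whenever $t$ is fixed, we measure lengths in the unit $2^t$, so that periods lie in $[s/2,2s]$. The parameter enters our formulas only through the weights and through lengths such as amplitudes and mollification radii. Consequently all the maps below are Lipschitz in $t$, with moderate constants in this unit.

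We use three periodic maps.

* $\delta^s$ is obtained from $\operatorname{dist}(\cdot,\mathbb Z)$. Its $k$-th smallest coordinate is $m_k^s$, and $m^s=m_q^s$. These functions are 1-Lipschitz for $|\cdot|_\infty$.
* $\sigma_r^s$ is obtained from a smooth sawtooth $\sigma_r$ with $\sigma_r(v)=v-\frac12$ on $[r,1-r]$, $|\sigma_r|\leqslant1$, $-C/r\leqslant\sigma_r'\leqslant1$ and $|\sigma_r''|\leqslant C/r^2$. If $m^s(u)>2rs$, then $u-\sigma_r^s(u)\in\Sigma^s$, and $I-D\sigma_r^s(u)$ has at most $q$ nonzero rows.
* $\omega^s:\mathbb R^n\to\mathbb R^{4n}$ collects the maps obtained from $\cos(2\pi v)/2\pi$ and $\sin(2\pi v)/2\pi$ with the parameters $t$ and $t+\frac12$. Each coordinate is settled for one of these parameters, so $|v|\leqslant|D\omega^s v|\leqslant2|v|$. Also $|\omega^s|\leqslant Ms$ and $|D^2\omega^s|\leqslant M/s$.

**Brouwer oracles.** We use Theorem 2 of [7] in the following form. There is an absolute $c_0>0$ such that, for $b\geqslant3$ and large $\nu$, a deterministic algorithm which finds a point with $|F(v)-v|_\infty\leqslant1/20$ for every self-map $F$ of $[0,1]^b$ that is $(\nu+1)$-Lipschitz for $|\cdot|_\infty$ needs at least $(c_0\nu)^{b-2}$ evaluations in the worst case.

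Games of finite length are determined. Hence one can answer any $8\cdot4^bQ$ evaluations consistently with some such $F$ without ever revealing such a point.

Let $\tilde F$ be the multilinear interpolant of $F$ on the grid of mesh $1/(100(\nu+1))$. A *call* at $v$ evaluates $F$ at the at most $4^b$ vertices of a cell containing $v$ and of its neighbours. It fixes $\tilde F$ within distance $1/M$ of $v$ and ensures

$$|\tilde F(v)-v|_\infty\geqslant1/40. \tag{2}$$

Each oracle supports $8Q$ calls, and each map below has its own oracle. At the end we choose, for each oracle, a map $F$ consistent with its answers. Our upper Lipschitz estimates hold everywhere and for every such choice.

LEMMA 3.2. *Let $0<\alpha\leqslant s/n^2$. There is an $M$-Lipschitz map $y$ with $|y|\leqslant\alpha$, evaluated by eight calls, such that*

$$m^s(u+y(u))\geqslant\alpha/M$$

*at every point where it has been evaluated. The number $M$ is independent of $\alpha$ and $s$.*

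*Proof.* Let $B_0$ consist of the first $b$ columns of $B$, and omit the superscript $s$. Suppose that $m_{k'}(v)\geqslant n\beta$ with $\beta\leqslant\alpha/n^2$; the first condition is void for $k'=n+1$. Put $k=\lceil k'/2+q/4\rceil$. We claim that, for $p,p'\in[0,\beta]^b$,

$$|p-p'|_\infty\leqslant n\big(m_k(v+B_0p)+m_k(v+B_0p')\big). \tag{3}$$

We may assume that both values of $m_k$ are less than $\beta/n$. The two corresponding sets of $k$ coordinates then lie in a set of fewer than $k'$ coordinates, so they share at least $q/2$ settled ones. In each shared coordinate the two points are near the same wall, and Lemma 3.1 gives (3).

Define the Lipschitz map

$$c(v)_i=\min_{p\in[0,\beta]^b}\big(p_i+n\,m_k(v+B_0p)\big).$$

By (3), $|c(v)-p|_\infty\leqslant n\,m_k(v+B_0p)$ for every $p\in[0,\beta]^b$. The same inequality holds for the projection $\bar c$ of $c(v)$ onto that cube. For $p=\beta\tilde F(\bar c/\beta)$, (2) gives $m_k(v+B_0p)\geqslant\beta/(40n)$.

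Start with $v=u$, $k'=n+1$ and $\beta=\alpha/n^2$, and repeat with $v+B_0p$, $k$ and $\beta/(40n^2)$. After eight steps $k\leqslant q$. Let $y(u)$ be the total displacement. □

COROLLARY 3.3. *There is a smooth map $V^s$, evaluated by eight calls, with*

$$|V^s(u)-u|\leqslant Ms,\qquad|DV^s|\leqslant M,\qquad|D^2V^s|\leqslant M/s.$$

*At every point $u$ where it has been evaluated, $V^s(u)\in\Sigma^s$ and $DV^s(u)$ has at most $q$ nonzero rows.*

*Proof.* Take $\alpha=s/n^2$ in Lemma 3.2 and mollify $y$ at a radius $s/M$. If this radius is small enough, the conclusion of the lemma persists and the calls at $u$ determine the mollified map near $u$. Then apply $I-\sigma_r^s$, with a sufficiently small $r=1/M$, to $u+y(u)$. □

The next lemma will prevent Lipschitz constants from accumulating when the construction is repeated.

LEMMA 3.4. *Let $\Lambda$ be moderate. There are $r=1/M$ and an $M$-bi-Lipschitz homeomorphism $\Gamma$ of $\mathbb R^n$, using no oracle, such that $|\Gamma(u)-u|\leqslant Ms$ and $\Gamma$ is locally $(1/\Lambda)$-Lipschitz on*

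$$\{u:\ m^s(\Gamma(u))<rs\}.$$

*The numbers $r$ and $M$ are independent of $s$.*

*Proof.* We may take $s=1$. Put $m'=m_{q-1}$. Divide the coordinates into blocks $J_1,\dots,J_p$ of size at most $b$, with $p$ bounded by an absolute constant. Let $B_j$ consist of the first $4|J_j|$ columns of $B$, with the rows in $J_j$ replaced by zeros. We choose moderate numbers

$$\Lambda_1,\dots,\Lambda_p,\ 1/a_0,\ 1/a_1,\dots,1/a_p,$$

each sufficiently large in terms of $\Lambda$ and of the preceding ones. In this proof $M$ is independent of them.

Consider a path $y:[0,1]\to[-n^{-2},n^{-2}]^{4|J_j|}$ starting at 0, with extent $\ell=\max|y|_\infty$. For every $u$,

$$\max m'(u+B_jy)\geqslant\ell/(500n), \tag{4}$$

the maximum being taken along the path. Otherwise choose 200 points on the path at mutual $|\cdot|_\infty$-distances at least $\ell/200$. Each gives a set of $q-2$ settled coordinates within $\ell/(500n)$ of walls. By Lemma 3.1, two of these sets share at most $q/500+b\leqslant q/400$ elements. Their union then has at least $200(q-2)-19900q/400>n$ elements, which is absurd.

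Taking the infimum over all such paths, put

$$c(u)_k=\inf\Big(y_k(1)+1000n\max\big(m'(u+B_jy)-a_j\big)_+\Big).$$

This map is $M$-Lipschitz. If $m'(u)\leqslant2a_j$, then (4) shows that only paths with $\ell\leqslant2000na_j$ matter, and that $|c(u)|\leqslant Ma_j$. If $m'(u)<a_j$, we have two further properties.

* For small $y$, $c(u+B_jy)=c(u)-y$, since a short initial segment can be added to a path at no cost.
* Near $u$, the map $c$ does not depend on the coordinates with $\delta(u)_i\geqslant a_0/2$, since they do not affect $m'$ along the relevant paths.

Let $W(u)$ be a diagonal matrix of Lipschitz cutoffs, whose $i$-th entry is 1 for $\delta(u)_i\leqslant a_0$ and 0 for $\delta(u)_i\geqslant2a_0$. Let $\omega_j$ be the part of $\omega^{a_j}$ belonging to $J_j$, and let $(D\omega_j)^+$ be the least-squares left inverse of its derivative, with values in $\mathbb R^{J_j}$. Let $\psi_j$ be a cutoff equal to 1 for $m'\leqslant a_j$ and to 0 for $m'\geqslant2a_j$. Define

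$$X_j(u)=u+\Lambda_jW(u)B_j\omega_j(u),\qquad Y_j(u)=u+\Lambda_j^{-1}\psi_j(u)(D\omega_j(u))^+c(u).$$

The map $X_j$ preserves the coordinates in $J_j$. When these are fixed, it differs from the identity by a map with Lipschitz constant at most $M\Lambda_ja_j/a_0\leqslant1/2$. The map $Y_j-I$ has Lipschitz constant at most $M/\Lambda_j\leqslant1/2$. Thus $Y_jX_j$ is an $M\Lambda_j$-bi-Lipschitz homeomorphism, with displacement at most $M\Lambda_ja_j$.

Suppose that $m'(Y_jX_ju)<a_j/2$. Then $m'(X_ju)<a_j$, and the two properties of $c$ give, for $u',u''$ near $u$,

$$c(X_ju')-c(X_ju'')=-\Lambda_j\big(\omega_j(u')-\omega_j(u'')\big)+O(M|u'-u''|).$$

In $Y_jX_j$ the first term cancels, to first order, the increment of the coordinates in $J_j$. These coordinates of $Y_jX_j$ are therefore $(M/\Lambda_j)$-Lipschitz near $u$.

Finally, let $Z=I+f^1$, where $f(0)=0$ and $v+f(v)$ has slope $a_0$ within $1/4$ of the integers and slope $2-a_0$ elsewhere. The $i$-th coordinate of $Z$ has slope at most 2. Where $\delta(u)_i\leqslant3a_0$ its slope is at most $50a_0$, because the terms of slope $2-a_0$ then have total weight at most $24a_0$. Put

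$$\Gamma=ZY_pX_p\cdots Y_1X_1,\qquad r=a_0a_p/2.$$

If $m(\Gamma u)<r$, then $m'<a_p/2$ just before $Z$ is applied. Going backwards, $m'<a_j/2$ after each stage $j$. By the choice of $\Lambda_j$, each coordinate in $J_j$ of the composition of the first $j$ stages is locally $1/(2n\Lambda)$-Lipschitz.

A later stage changes this coordinate only where its value of $\delta$ is at most $2a_0$. In that case the value is at most $3a_0$ before $Z$, so the coordinate of $\Gamma$ has local Lipschitz constant at most $50a_0\prod_j(M\Lambda_j)\leqslant1/(n\Lambda)$. In the other case the same final bound follows because $Z$ has slope at most 2. □

**Random fields.** For each integer $l$, assign independent vectors, uniform in $[-1,1]^D$, to the nodes of $2^ls\mathbb Z^n$. Let $\theta_l$ be their piecewise affine interpolant on the standard triangulation. A *field of scale $s$* is $\theta=\sum_l\chi_1(t-l)\theta_l$. We use $D=n$ and $D=4n^2$. In the unit $2^t$, such a field is bounded by $M$ and is $(M/s)$-Lipschitz.

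The $i$-th call, at a point $z_i$ with parameter $t_i$, fixes the values at the nodes with $|l-t_i|\leqslant2$ which lie within $ns2^{t_i}$ of $z_i$. A point $z$ is *fresh* at call $i$ if $|z-z_k|>2ns2^{t_k}$ for all $k<i$. The *parent* of call $j$ is the first $i\leqslant j$ such that $|z_j-z_i|\leqslant2ns2^{t_i}$. Thus $z_j$ is fresh at its parent.

The value at a fresh point, with parameter $t_i$, involves only unfixed nodes, and one of them has weight at least $1/(2n+2)$. Condition on all the other nodes. For $D=n$ and an affine subspace $Y$ of dimension $k$, we obtain

$$\Pr\big(\operatorname{dist}(\theta(z),Y)\leqslant\gamma\big)\leqslant M^n\gamma^{n-k}. \tag{5}$$

For a field of $n\times4n$ matrices, (5) holds for $\theta(z)y$ whenever $|y|=1$.

LEMMA 3.5. *Suppose that, before each of at most $Q$ calls, we name an event which depends on finitely many nodes and has probability less than $1/Q$, conditionally on the values already fixed. Then the calls can be answered, and the field completed, so that none of the named events occurs.*

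*Proof.* Consider the sum of the conditional probabilities of the events named so far. Its expectation is unchanged when new values are drawn, so we can fix them without increasing it. At the end the sum is less than 1. □

We say that the named events are *excluded*.

## 4. The Resisting Operator

It is easy to avoid zero by an operator which separates only distant points. We improve such an operator repeatedly, on thinner and thinner sets, until it separates all queried points.

For a bounded open set $U$, put $d(u)=\operatorname{dist}(u,\mathbb R^n\setminus U)$. Two points are *close in $U$* if

$$|u-u'|<\tfrac1{10}\min(d(u),d(u')).$$

We write $d'$ for the corresponding function of a set $U'$.

PROPOSITION 4.1. *Let $M_0\geqslant1$ be moderate. Let $M_1$ be a sufficiently large moderate number, and put $\rho=M_1^{-4}$. For every bounded open set $U$ there is an open set $U'\subset U$ with the following property. From any locally $M_0$-Lipschitz map $\Omega:U\to\mathbb R^n$ one can construct, using new oracles and fields and answering at most $Q$ queries, a map $\Omega':U\to\mathbb R^n$ such that:*

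*(i) $|\Omega'-\Omega|\leqslant M_1\rho d$ and $d'\leqslant M_1\rho d$;*

*(ii) $\Omega'$ is locally $M_1$-Lipschitz on $U$ and locally 1-Lipschitz on $U'$;*

*(iii) if two queried points are close in $U$ but not in $U'$, then*

$$|\Omega'(u)-\Omega'(u')|\geqslant\min\big(|u-u'|,\rho d(u)\big)/M_1;$$

*(iv) treating a query $u$ uses $\Omega$ only within distance $M_1\rho d(u)$ of $u$, and fixes $\Omega'$ within distance $\rho d(u)/M_1$ of $u$.*

*Proof.* The parameters below are fixed powers of $\nu$, chosen in the order

$$\gamma;\quad\lambda,\Lambda;\quad r,r_1,r_0;\quad\xi;\quad\zeta,\alpha;\quad\mu;\quad\eta;\quad\tau;\quad s_1,s_2,s_3;\quad\rho .$$

The numbers $\lambda,\Lambda$ are large, $r$ comes from Lemma 3.4, and each of the others is sufficiently small in terms of its predecessors. We write $o(1)$ for errors which the choice of $s_1,s_2,s_3,\rho$ makes smaller than any required fixed power of $\tau$. No constant $M$ depends on $\rho$ or on $U$.

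*Step 1. The construction.* First fix $t$, and work near points where $\rho d$ is comparable to $2^t$. Let $\tilde\Omega$ be a mollification of $\Omega-\xi I$ at radius 1, and put $V=V^1$. Let $\mathcal E$ be a field of $n\times4n$ matrices of scale $s_1$, and put $E=\mathcal E\circ V^{s_1}$. With $\beta=(M_0+2)/\gamma$, define

$$\begin{aligned}
\Phi(u)&=\tilde\Omega(V(u))+\beta E(u)\,\omega^{s_2}(V(u)),\\
J(u)&=D\tilde\Omega(V(u))+\beta E(u)\,D\omega^{s_2}(V(u)),\qquad L(u)=J(u)DV(u).
\end{aligned}$$

Almost everywhere, $D\Phi=L+O(Ms_2/s_1)=L+o(1)$. At evaluated points $L$ has rank at most $q$.

For a matrix $X$, put $[X]=XX^{\mathsf T}(XX^{\mathsf T}+\tau^2I)^{-1}$. This is a symmetric matrix between 0 and $I$. It has the same range as $X$, and $|X-[X]X|\leqslant\tau$. On matrices of norm at most $M$, it is an $(M/\tau^2)$-Lipschitz function of $X$. Set

$$P=[DV^{\mathsf T}],\qquad H=[L],\qquad\sigma=\sigma_{r_0}^{s_3},\qquad m=m^{s_3}.$$

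Let $\theta$ be $\alpha s_3$ times an $\mathbb R^n$-valued field of scale $\zeta s_3/(2n)$, and define

$$\begin{aligned}
z(u)&=u-(1-\eta)(I-P(u))\sigma(u),\\
G(u)&=\Phi(u)+\xi z(u)+\lambda\eta H(u)\sigma(u)+\theta(z(u)).
\end{aligned} \tag{6}$$

We call $z(u)$ the *label* of $u$. It is obtained by rounding $u$ along directions in which $\Phi$ is almost constant. The second and third terms of $G$ will separate points with nearby labels, and the fourth will separate points with distant labels.

Let $y$ be given by Lemma 3.2 with scale $s_3$ and amplitude $r_1s_3$. Put $S(u)=u+\psi(u)y(u)$, where $\psi$ is a cutoff equal to 1 for $m\leqslant2r_1s_3$ and to 0 for $m\geqslant3r_1s_3$. The Lipschitz constant of $S$ is moderate, independently of $r_1$ and $s_3$. By the choice of $r_0$, at evaluated points

$$m(S(u))\geqslant3r_0s_3. \tag{7}$$

Let $\Gamma$ be given by Lemma 3.4 at scale $s_3$. Finally, evaluating everything with $t=t(u)=\log_2(\rho d(u))$, put

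$$\tilde u=S(\Gamma(u)),\qquad\Omega'(u)=G(\tilde u),\qquad U'=\{u\in U:\ m(\Gamma(u))<rs_3\}.$$

*Step 2. Upper bounds.* The norms of $J$ and $L$ have moderate bounds depending only on $M_0$ and $\gamma$. Choose

$$\lambda\geqslant2\sup|L|\,\sup|J|^2, \tag{8}$$

using these bounds. The map $z$ is $(M/r_0)$-Lipschitz. By the later choices of $\xi,\alpha,\eta,s_3$, each of the last three terms of $G$ is 1-Lipschitz.

Hence $G\circ S$ has a Lipschitz bound independent of $\Lambda$ and of all subsequent parameters. We take $\Lambda$ to be at least twice this bound. For fixed $t$, the map $G\circ S\circ\Gamma$ is then locally $\frac12$-Lipschitz where $m\circ\Gamma<rs_3$.

In the unit $2^t$, the function $t(u)$ is locally $2\rho$-Lipschitz. Its variation therefore adds only $M\rho$ to Lipschitz constants. This proves (ii).

The formulas give $|\Omega'-\Omega|\leqslant M2^t$. Within distance $Ms_3$ of any point there is one which $\Gamma$ sends to a point with all settled coordinates midway between walls. It lies outside $U'$, even after the change $O(M\rho)$ in $t$. This proves (i).

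Each call fixes its oracle or field in a neighbourhood of its argument, and all arguments have moderate Lipschitz constants. This gives (iv).

*Step 3. Choice of $\mathcal E$.* Before call $i$, let $Y_i$ be the row space of $DV(\tilde u_i)$. It has dimension at most $q$. We wish to ensure that, with parameter $t_i$,

$$\operatorname{dist}\big(\mathcal E(z)y,\ Y_i+\mathbb R^{\mathcal I}\big)\geqslant2\gamma|y| \tag{9}$$

for all of the following: the fresh points $z\in\Sigma^{s_1}$ within $2ns_1$ of the point called, the vectors $y$ with at most $4q$ nonzero coordinates, and the sets $\mathcal I$ of at most $2q$ coordinates.

It suffices to require the bound $3\gamma$ on nets of $M^n\gamma^{-q}$ such points and $M^n\gamma^{-4q}$ such unit vectors. By (5), this fails with conditional probability at most $M^n\gamma^{n-8q}$, where $M$ is independent of all our parameters. Choose $\gamma$ so that this is less than $1/Q$, and exclude the event by Lemma 3.5.

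Let $u$ be a query whose parent is $i$. Then $|\tilde u-\tilde u_i|\leqslant Ms_1$ and $|t(u)-t_i|\leqslant M\rho$. Put

$$V_0=DV(\tilde u_i),\qquad L_0=J(\tilde u)V_0,\qquad P_0=[V_0^{\mathsf T}],\qquad H_0=[L_0].$$

Within distance $Ms_3$ of $\tilde u$, the matrices $L,P,H$ differ from $L_0,P_0,H_0$ by $o(1)$.

Let $Y=Y_i+\mathbb R^{\mathcal I}$ with $|\mathcal I|\leqslant2q$. By (9) and the choice of $\beta$, we have $\operatorname{dist}(J(\tilde u)v,Y)\geqslant|v|$ whenever $v$ has at most $q$ nonzero coordinates. Since $V_0$ has at most $q$ nonzero rows,

$$\operatorname{dist}(y,Y)\geqslant|y|/\sup|J|\qquad\forall y\in\operatorname{range}L_0. \tag{10}$$

*Step 4. Nearby labels.* Keep this query and fix $t=t(u)$. Put $p=\tilde u$, and let $p'$ satisfy

$$m(p')\geqslant2r_0s_3,\qquad|z(p)-z(p')|\leqslant2\zeta s_3.$$

We claim that

$$|G(p)-G(p')|\geqslant\eta|p-p'|/M. \tag{11}$$

In this step $M$ depends only on the parameters up to $\xi$.

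Put $v=p-p'$, so that $|v|\leqslant Ms_3$. Write $\sigma(p)-\sigma(p')=\Delta v$, where $\Delta$ is the diagonal matrix of difference quotients, with entry 1 when $v_i=0$. Define

$$D=I-(1-\eta)\Delta,\qquad R_0=V_0^{\mathsf T}V_0/\tau^2,\qquad w=v-(1-\eta)(I-P_0)\Delta v.$$

Then $\eta I\leqslant D\leqslant MI$ and $z(p)-z(p')=w+o(1)|v|$. Since $I-P_0=(I+R_0)^{-1}$, the vector $e=v-w$ satisfies

$$(R_0+D)e=(1-\eta)\Delta w. \tag{12}$$

Taking the scalar product with $e$, we obtain

$$|v|\leqslant M|w|/\eta,\qquad|V_0e|\leqslant M\tau\eta^{-1/2}|w|,\qquad\langle Dv,v\rangle\leqslant M|w|(|v|+|w|). \tag{13}$$

In particular $\langle Dv,v\rangle\leqslant M\zeta s_3^2<r_0s_3^2$.

All but at most $2q$ coordinates are settled and lie at distance at least $2r_0s_3$ from the walls at both $p$ and $p'$. If a wall separated $p_i$ from $p_i'$ in such a coordinate, we would have $|v_i|\geqslant4r_0s_3$ and $|(Dv)_i|\geqslant s_3/4$. This would give $\langle Dv,v\rangle\geqslant r_0s_3^2$. Therefore $\Delta_{ii}=1$ outside a set $\mathcal I$ of at most $2q$ coordinates.

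Let $\Pi$ be the orthogonal projection onto $(Y_i+\mathbb R^{\mathcal I})^\perp$. On this subspace $R_0+D$ equals $\eta I$. Also $\Pi\Delta=\Pi$. The symmetric matrix

$$\Xi=(1-\eta)\,\eta\,\Delta(R_0+D)^{-1}\Delta$$

thus satisfies $\Xi\geqslant\frac12\Pi$ and $|\Xi|\leqslant M$. Put $W=L_0+\lambda\Xi$. By (8) and (10),

$$\langle Wy,y\rangle\geqslant0\qquad\forall y\in\operatorname{range}H_0. \tag{14}$$

By (12), $\eta\Delta v=\eta\Delta w+\Xi w$. Substituting in (6), and using (13) and $|L_0-H_0L_0|\leqslant\tau$, we find

$$G(p)-G(p')=(\xi I+H_0W)w+\mathcal R,$$

where

$$|\mathcal R|\leqslant\big(M\alpha/\zeta+M\eta+M\tau\eta^{-1/2}+o(1)\big)|w|.$$

Put $f=(\xi I+H_0W)w$ and $h=H_0^{1/2}Ww$. Then

$$\xi w=f-H_0^{1/2}h,\qquad\big(\xi I+H_0^{1/2}WH_0^{1/2}\big)h=H_0^{1/2}Wf.$$

By (14), $|h|\leqslant|W||f|/\xi$, and consequently $|w|\leqslant M|f|$. The choices of $\alpha,\eta,\tau$ now give $|\mathcal R|\leqslant|f|/2$. Together with (13), this proves (11).

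*Step 5. Distant labels.* For a query $u_j$, put $z_j=z(\tilde u_j)$ and $f_j=G(\tilde u_j)-\theta(z_j)$. Let $i$ be its parent for the field $\theta$. Then $|\tilde u_j-\tilde u_i|\leqslant Ms_3$ and $|t_j-t_i|\leqslant M\rho$. From (7) and the identity

$$z(u)=(u-\sigma(u))+P(u)\sigma(u)+\eta(I-P(u))\sigma(u),$$

we see that the pair $(z,f)=(z_j,f_j)$ has the following properties:

* $z$ is fresh at call $i$ and $|z-z_i|\leqslant s_3$;
* $z$ is within $\mu s_3$ of $\Sigma^{s_3}+\operatorname{range}P(\tilde u_i)$;
* $f-\xi z$ is within $\mu s_3$ of $\{\Phi(\tilde u_i)+L(\tilde u_i)v:\ |v|\leqslant Ms_3\}$.

In the second property the summand in $\operatorname{range}P(\tilde u_i)$ can be, and is, required to have norm at most $Ms_3$. The errors are smaller than $\mu s_3$ because $\eta$ and the later parameters are chosen after $\mu$.

Let $Z_i$ be the set of all pairs with these properties. It is known before call $i$. Both matrices have rank at most $q$, so $Z_i$ has a net of mesh $M\mu s_3$ with at most $M^n\mu^{-3q}$ points. Here $M$ depends only on the parameters preceding $\mu$.

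Before call $i$, consider all $i'\leqslant i$ with $|t_{i'}-t_i|\leqslant1$, and all net points $(z,f)\in Z_i$ and $(z',f')\in Z_{i'}$ with $|z-z'|\geqslant\zeta s_3/2$. We exclude the event that one of these choices satisfies

$$|f+\theta(z)-f'-\theta(z')|\leqslant M'\mu s_3.$$

The field is taken with parameters $t_i$ and $t_{i'}$, respectively, and the moderate number $M'$ is large enough to absorb the errors of the nets.

The point $z$ is fresh, and the two values of $\theta$ involve disjoint sets of nodes. By (5), the event has conditional probability at most $QM^n\mu^{n-6q}$. This is less than $1/Q$ by the choice of $\mu$, so Lemma 3.5 applies.

Apply the exclusion to the parents of two queries $u,u'$ which are close in $U$. If their labels are at distance at least $\zeta s_3$, we obtain

$$|\Omega'(u)-\Omega'(u')|\geqslant\mu s_3. \tag{15}$$

*Step 6. Proof of (iii).* Let $u,u'$ be queried points which are close in $U$ but not in $U'$. By (15), we may assume that their labels are within $\zeta s_3$ of each other. Then $|u-u'|\leqslant Ms_3$.

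Use $t=t(u)$ at both points. This changes the values at $u'$ by at most $M\rho|u-u'|$. By (7), Step 4 applies to $p=S(\Gamma u)$ and $p'=S(\Gamma u')$. It remains to check that

$$|p-p'|\geqslant\tfrac12|\Gamma u-\Gamma u'|. \tag{16}$$

This is clear if $S$ fixes both points or if $|\Gamma u-\Gamma u'|\geqslant4r_1s_3$. In the remaining case $m\circ\Gamma\leqslant7r_1s_3$ at both points. Then $d'\geqslant rs_3/M$ at both, whereas $|u-u'|\leqslant Mr_1s_3$, with $M$ independent of $r_1$. For small $r_1$ the points would be close in $U'$, contrary to the assumption.

Thus (16) holds. With (11), the bi-Lipschitz property of $\Gamma$ and the choice of $\rho$, it proves (iii). □

*Proof of Proposition 2.5.* Let $\pi(u)$ be the projection onto $[0,1]^b$ of the first $b$ coordinates of $u$. Let $\psi$ be a cutoff equal to 1 for $|u|\leqslant2n$ and to 0 for $|u|\geqslant3n$. Put

$$\Omega_0(u)=u-\psi(u)\big(\tilde F(\pi(u)),0\big),\qquad U_0=\{u:|u|<100n\}.$$

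This map has a moderate Lipschitz constant $M_0$. By (2), $|\Omega_0|\geqslant1/40$ at queried points. If $u,u'$ are not close in $U_0$, then either both are fixed by $\Omega_0$ or $|u-u'|\geqslant4n$. In both cases

$$|\Omega_0(u)-\Omega_0(u')|\geqslant\tfrac12|u-u'|. \tag{17}$$

Apply Proposition 4.1 repeatedly, always with the same $M_0$ and $M_1$. We obtain decreasing open sets $U_k$, with distance functions $d_k$, and maps $\Omega_k$. We put $\Omega_{k+1}=\Omega_k$ outside $U_k$. By (i) these maps are continuous. By (ii) they are $M_1$-Lipschitz on $\mathbb R^n$: split a segment at its first and last points outside $U_k$ and use induction. By (i) they converge to an $M_1$-Lipschitz map $\Omega$ with

$$|\Omega-\Omega_k|\leqslant2M_1\rho d_k. \tag{18}$$

A query is treated at all levels in turn. Since $M_1\rho d_{k+1}\leqslant\rho d_k/M_1$, property (iv) shows that each level uses only values which are already fixed. This is also true of the first level, for large $M_1$. So the answer $\Omega(u)$ is determined before the next query, and later choices do not change it.

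Properties (b) and (c) follow from (18) with $k=0$. To prove the lower bound in (a), let $u\ne u'$ be queried points. Since $d_k\to0$, there is a first $k$ for which they are not close in $U_k$. Then $d_k\leqslant11|u-u'|$ at both points. If $k=0$, (17) and (18) suffice.

Otherwise put $\ell=\min(|u-u'|,\rho d_{k-1}(u))$, so that $\ell\geqslant\rho|u-u'|$. By (i), $d_k\leqslant2M_1\ell$ at both points. Hence (iii) and (18) give

$$|\Omega(u)-\Omega(u')|\geqslant\frac\ell{M_1}-8M_1^2\rho\ell\geqslant\frac{\rho}{2M_1}|u-u'|.\qquad\square$$

## 5. Well-posed OPVIC

For $A\in\mathcal W(n,\kappa)$, consider the problem

$$\text{(OPVIC)}\qquad\begin{cases}\text{Minimize } f(x,u)=|x|\\ \text{subject to } x\in K \text{ and } u\in T(x).\end{cases}$$

Its only solution is $(0,T(0))$. By (1), every sequence in $K\times K$ with $f(x_k,u_k)\to0$ and $g(x_k,u_k)\to0$ converges to it. Thus the problem is strongly well-posed in the sense of [11], with the lower limit in Definition 3.1 of that paper read as a limit.

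COROLLARY 5.1. *Let $n\geqslant n_0$ and $\kappa\geqslant n^C$. A deterministic method which, for every $A\in\mathcal W(n,\kappa)$, returns $(x,u)\in K\times K$ with $f(x,u)\leqslant1/32$ and $g(x,u)\leqslant1/16$ needs at least $\kappa^{cn}$ evaluations of $A$ in the worst case.*

*Proof.* We have $g(0,u)\leqslant g(x,u)+2|x|\leqslant1/8$, and Theorem 2.4 applies. □

EXAMPLE 5.2. The gap penalty considered in [11] is exact for this problem with every positive weight: the only minimizer of $f+\alpha g$ on $K\times K$ is $(0,T(0))$, and the minimum is 0. Nevertheless, for $\alpha\geqslant1$ and under the assumptions of Corollary 5.1, a deterministic method needs $\kappa^{cn}$ evaluations in the worst case to find a point where the penalized objective is at most $1/32$.
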